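# Weight-Oblivious Spanners over Weighted Euclidean Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A weight-oblivious index is built before the weights of the coordinates are known. For fixed $d\ge2$ and $t>1$, we ask how many edges one graph on $n$ points of $\mathbb R^d$ needs, in the worst case, to be a $t$-spanner under every positive weighting. For $d\in\{2,3\}$ and $t>\sqrt2$, the answer is $\Theta(n\log^{d-1}n)$. For $d=2$ and $t=\sqrt2$ it is still near-linear, and in every other case it is $\Theta(n^2)$. If the weights differ by a factor of at most $2^L$, building one spanner per rounded weight vector takes $O(nL^{d-1})$ edges. We show that, for $L^{\lfloor d/2\rfloor}\le n$ and up to factors polylogarithmic in $n$, the optimal size is $nL^{\lfloor d/2\rfloor}$ below an explicit stretch $\tau_d$ and $nL^{\lfloor d/2\rfloor-1}$ above it. As a by-product, for fixed accuracy, we reduce the size of weak local spanners for rectangles from $O(n\log^2n)$ to the optimal $\Theta(n\log n)$.

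## 1. Introduction

Let $D$ be a dataset of $n$ distinct objects in $\mathbb R^d$. A vector $w$ of positive weights defines the distance

$$\|o-q\|_w=\sqrt{d_w(o,q)},\qquad d_w(o,q)=\sum_{i=1}^d w_i(o_i-q_i)^2. \tag{1}$$

Lei et al. (2019) call a data structure *weight-oblivious* if it is built without knowing $w$, and they give such hashing schemes for Nearest Neighbor Search (NNS) over $d_w$. We ask the corresponding question about neighborhood graphs. Can one sparse graph on $D$ be a $t$-spanner for all $w$? That is, can it join every two objects by a path at most $t$ times as long as their distance, whichever weights are used to measure both? Path lengths make no sense for negative weights, so all our weights are positive.

The question arises whenever the data are fixed and the weights vary. For example, leave-one-out tuning of the feature weights of a nearest neighbor classifier needs the neighbor of every object under each trial $w$. Single-linkage clustering needs a minimum spanning tree under each choice of units. A weight-oblivious spanner contains approximate answers to all these problems at once.

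The obvious method is to round the weights and take the union of one spanner per rounded vector. If $\max_i w_i/\min_i w_i\le2^L$, this uses $O(nL^{d-1})$ edges. For unrestricted weights it gives no bound below $O(n^2)$. We know of no better bound in the literature. Later work on weighted NNS has developed further hashing schemes (Hu & Li, 2020; 2021), as well as graph indexes that select edges from Pareto frontiers and are evaluated experimentally (Yin et al., 2025; Ma & Mao, 2026).

Two geometric results come closer. Gudmundsson et al. (2007) build Manhattan networks of size $O(n\log^{d-1}n)$. Their paths are monotone and so remain short under all weights, but they pass through vertices outside $D$. Ashur & Har-Peled (2024) use no extra vertices. In the plane, they give a graph with $O(n\log^2n)$ edges in which every pair is joined by a short path inside its slightly enlarged bounding box. They measure length with one fixed norm.

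We determine when sparse weight-oblivious spanners exist. Table 1 gives the answer for unrestricted positive weights.

*Table 1. Worst-case number of edges for all positive weights, with $d$ and $t$ fixed.*

| | $1<t<\sqrt2$ | $t=\sqrt2$ | $t>\sqrt2$ |
|---|---|---|---|
| $d=2$ | $\Theta(n^2)$ | $\Omega(n\log n)$, $O(n\log^2n)$ | $\Theta(n\log n)$ |
| $d=3$ | $\Theta(n^2)$ | $\Theta(n^2)$ | $\Theta(n\log^2n)$ |
| $d\ge4$ | $\Theta(n^2)$ | $\Theta(n^2)$ | $\Theta(n^2)$ |

Behind the table is a transition that occurs in every dimension. Define

$$\tau_d=\sqrt{\frac1r}+\sqrt{1-\frac1r},\qquad r=\begin{cases}d,&d\text{ even},\\ (d+1)/2,&d\text{ odd}.\end{cases} \tag{2}$$

Thus $\tau_2=\tau_3=\sqrt2$, $\tau_4\approx1.366$, $\tau_5\approx1.394$, and $\tau_6\approx1.321$. For weight ratio $2^L$, the optimal exponent of $L$ is $\lfloor d/2\rfloor$ for every $t<\tau_d$ and $\lfloor d/2\rfloor-1$ for every $t>\tau_d$. This holds up to factors polylogarithmic in $n$, until the size reaches $n^2$.

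Firstly, we prove the lower bounds (Sect. 3). Secondly, we construct two graphs that attain the two exponents, and a third for stretch exactly $\sqrt2$ in the plane (Sect. 4). Finally, we derive bounds for weight-oblivious nearest neighbor graphs and remove a logarithmic factor from the result of Ashur & Har-Peled (Sect. 5). All results concern the number of edges in fixed dimension. We make no claim about query time.

## 2. Preliminaries

Logarithms are binary, $[d]=\{1,\dots,d\}$, and $m=\lfloor d/2\rfloor$ with $d\ge2$. Hidden constants depend only on $d$ and the accuracy parameters, and $n$ is large in terms of these. For $J\subseteq[d]$, let $\bar J=[d]\setminus J$, and let $x_J$ be $x$ with the coordinates outside $J$ set to zero.

We write $f(y)=\sqrt y+\sqrt{1-y}$. This function is concave and symmetric about $1/2$. Hence $f\ge\tau_d$ on $[1/r,1-1/r]$, and $f\le\tau_d$ when $\min\{y,1-y\}\le1/r$.

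### 2.1. Spanners

**Definition 1** (Spanner). *A graph with vertex set $D$ is a $t$-spanner for a norm $N$ if every $o,q\in D$ are joined by a path of $N$-length at most $tN(o-q)$.*

We use two known results. The first is standard (Callahan & Kosaraju, 1993; Narasimhan & Smid, 2007).

**Theorem 1.** *For fixed $d$ and $t>1$, every set of $n$ points in $\mathbb R^d$ has a Euclidean $t$-spanner with $O(n)$ edges.*

The second is the semi-separated pair decomposition (Abam et al., 2009; Abam & Har-Peled, 2012), which we need only on the line.

**Theorem 2.** *For every set of $n$ reals there is a family of pairs $(A,B)$ of disjoint subsets such that $\sum(|A|+|B|)=O(n\log n)$, any two of the reals lie on opposite sides of some pair, and every pair satisfies $\min\{\operatorname{diam}A,\operatorname{diam}B\}\le\operatorname{dist}(A,B)/5$.*

### 2.2. Weight-Oblivious Spanners

**Definition 2** (Weight-oblivious spanner). *For $1\le L\le\infty$, let $W_L$ be the set of positive vectors $w$ with $\max_iw_i/\min_iw_i\le2^L$. A $(t,L)$-spanner is a graph that is a $t$-spanner for $\|\cdot\|_w$ for every $w\in W_L$. Let $E_d(n,t,L)$ be the least number such that every set of $n$ objects in $\mathbb R^d$ has a $(t,L)$-spanner with at most that many edges.*

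The path joining a pair may depend on $w$. Note that choosing $w$ is the same as rescaling coordinate $i$ by $\sqrt{w_i}$ and using the Euclidean norm.

Normalize $w_1=1$ and round the other weights down to powers of $t$. This shrinks lengths by a factor of at most $\sqrt t$ and leaves $O(L^{d-1})$ vectors. Taking a $\sqrt t$-spanner for each gives the baseline.

**Fact 1.** *For finite $L$, $E_d(n,t,L)=O(nL^{d-1})$.*

Call $D$ *generic* if no two objects agree in any coordinate. Every $D$ is the limit of a sequence of generic sets, which we label by $[n]$. Among graphs built for these sets, one occurs infinitely often. For a fixed pair and fixed $w$, one simple path of that graph is then used infinitely often, and non-strict inequalities about this path hold in the limit. This gives the following.

**Fact 2.** *To bound the size of a graph whose paths must satisfy continuous, non-strict inequalities, it suffices to consider generic $D$.*

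## 3. No Sparse Spanner in General

Say that a pair $o,q\in D$ is *$t$-forced* by $w$ if

$$\|o-z\|_w+\|z-q\|_w>t\|o-q\|_w\quad\text{for all }z\in D\setminus\{o,q\}. \tag{3}$$

Such a pair is an edge of every $t$-spanner for $\|\cdot\|_w$.

Our first instance places exponentially spaced points in two complementary coordinate subspaces. Its use of two antichains resembles the dense graphs of order dimension four (Agnarsson et al., 1999).

**Lemma 1.** *Let $t>1$. Put $g=m$ if $t<\tau_d$, and $g=m-1$ otherwise. There is a constant $Q=Q(d,t)$ with the following property. For each integer $\lambda\ge1$ there are disjoint sets $A,B\subset\mathbb R^d$, each of size at least $\lambda^g$, such that every pair in $A\times B$ is $t$-forced in $A\cup B$ by weights of ratio at most $d^2Q^{2d\lambda}$.*

*Proof.* Let $F_k=[\lambda]^k$, and let $Z_k$ consist of the $\alpha\in[\lambda]^{k-1}\times[k\lambda]$ with $\sum_i\alpha_i=k\lambda$. Then $|Z_k|=\lambda^{k-1}$, and no element of $Z_k$ is coordinatewise at most another. Choose index sets $\mathcal A\subset\mathbb Z^m$ and $\mathcal B\subset\mathbb Z^{d-m}$, and numbers $y_i$, as follows.

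| Case | $\mathcal A$ | $\mathcal B$ | $y_i$ for $i\le m$ | $y_i$ for $i>m$ |
|---|---|---|---|---|
| $t\ge\tau_d$ | $Z_m$ | $Z_{d-m}$ | $1/d$ | $1/d$ |
| $t<\tau_d$, $d$ even | $F_m$ | $F_m$ | $1/d$ | $1/d$ |
| $t<\tau_d$, $d$ odd | $F_m$ | $Z_{m+1}$ | $1/(m+1)$ | $1/(m+1)^2$ |

In each case $\sum_iy_i=1$ and $y_i\ge d^{-2}$. Take $Q>td$. If $t<\tau_d$, also require $(1-1/Q)\tau_d>t$. The sets $A$ and $B$ consist of the points

$$a(\alpha)=(Q^{\alpha_1},\dots,Q^{\alpha_m},0,\dots,0),\qquad b(\beta)=(0,\dots,0,Q^{\beta_1},\dots,Q^{\beta_{d-m}})$$

for $\alpha\in\mathcal A$ and $\beta\in\mathcal B$.

Fix $a=a(\alpha)$ and $b=b(\beta)$, and let $w_i=y_i/(a_i-b_i)^2$. These weights have the stated ratio, and $\|a-b\|_w=1$. Consider another point $z=a(\alpha')$. If $\alpha'_i>\alpha_i$ for some $i$, then $\|z-b\|_w\ge Q\sqrt{y_i}>t$.

Otherwise $\mathcal A=F_m$, and $J=\{i:\alpha'_i<\alpha_i\}$ is nonempty. By the table, $y=\sum_{i\in J}y_i$ lies in $[1/r,1-1/r]$. Therefore

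$$\|a-z\|_w+\|z-b\|_w\ge(1-1/Q)\sqrt y+\sqrt{1-y}\ge(1-1/Q)\tau_d>t.$$

The same argument applies to $z\in B$, where the second case can occur only for even $d$. □

The second instance adapts the familiar count of empty boxes among random points (see, e.g., Chen et al., 2009). From now on, $\ell=\min\{L,\log n\}$.

**Lemma 2.** *For every $t>1$, some set of $n$ objects has $\Omega(n\ell^{d-1})$ pairs that are $t$-forced by weights in $W_L$.*

*Proof.* Draw the objects independently and uniformly from $[0,1]^d$. There are $\Omega(\ell^{d-1})$ vectors $s\in\mathbb Z^d$ with $\sum_is_i=0$ and $|s_i|\le\ell/(4d)$. For each, put $\nu_i=2^{s_i}n^{-1/d}$. Then $\prod_i\nu_i=1/n$ and $\nu_i\le1/2$.

A given pair $o,q$ satisfies $\nu_i/2<|o_i-q_i|\le\nu_i$ for all $i$ with probability at least $2^{-d}/n$. The box centered at $o$ with half-widths $t\sqrt d\,\nu_i$ has volume $O(1/n)$. So, conditioned on $o$ and $q$, it contains no third object with probability $\Omega(1)$.

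Suppose both events hold, and let $w_i=\nu_i^{-2}$. Then $\|o-q\|_w\le\sqrt d$, while $\|o-z\|_w>t\sqrt d$ for every third object $z$. Hence the pair is $t$-forced, and the weight ratio is at most $2^{\ell/d}\le2^L$. For a given pair, the events for different $s$ are disjoint. Summing over pairs and over $s$ gives an expected count of $\Omega(n\ell^{d-1})$. □

The third instance handles the critical stretch in three dimensions.

**Lemma 3.** *$E_3(n,\sqrt2,\infty)\ge\lfloor n/2\rfloor^2$.*

*Proof.* Let $s=\lfloor n/2\rfloor$ and $Q=3s\cdot10^s$. For $i,j\in[s]$, take

$$a^i=(10^i,10^{-i},0),\qquad b^j=(j/s,0,Q^j).$$

Add one distant object if $n$ is odd. Given $i$ and $j$, translate and rescale the coordinates so that $a^i=(1,1,0)$ and $b^j=(0,0,\sqrt2)$. Their distance is $2$, so we must show that every detour is longer than $2\sqrt2$.

Every other $a^{i'}$, and every $b^{j'}$ with $j'>j$, now has a coordinate of at least $10$, which suffices. For $j'<j$, we have $b^{j'}=(-\gamma,0,\zeta)$ with $\gamma\ge3/Q$ and $0<\zeta\le\sqrt2/Q$. The detour through this point has length at least

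$$\frac{2+\gamma}{\sqrt2}+\sqrt2-\zeta\ \ge\ 2\sqrt2+\frac{1}{\sqrt2\,Q}.\qquad\square$$

Lemmas 1 and 2 combine into the general lower bound.

**Theorem 3.** *Let $t>1$ and $1\le L<\infty$, and let $g$ be as in Lemma 1. Some set of $n$ objects in $\mathbb R^d$ has $\Omega(n\min\{n,L^g\}+n\ell^{d-1})$ pairs that are $t$-forced by weights in $W_L$.*

*Proof.* It suffices to attain each term separately. Lemma 2 gives the second, and also the first when $L$ is bounded by a constant. For larger $L$, use Lemma 1 with

$$\lambda=\left\lfloor\frac{L-2\log d}{2d\log Q}\right\rfloor=\Omega(L).$$

Keep $s=\min\{\lambda^g,\lfloor n/2\rfloor\}$ points of each of $A$ and $B$. Take $\lfloor n/(2s)\rfloor$ translated copies, and pad to $n$ objects. Only finitely many weight vectors are involved, so the copies and the padding can be placed far enough apart to preserve Inequality 3. This gives at least $ns/4$ forced pairs. □

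For $d\ge4$ we have $g\ge1$ at every stretch, so unrestricted weights force $\Omega(n^2)$ edges. We show next that the exponent $g$ and the threshold $\tau_d$ are both exact.

## 4. Our Proposed Graphs

The idea is to split every coordinate recursively into intervals. In each coordinate, two objects eventually fall into different subintervals, and at least one of the two subintervals holds no more than half of its parent's objects. An object can be on such a side only $O(\log n)$ times per coordinate. One object of each pair is on such a side in at least half of the coordinates. We charge the pair to it, and pay a factor $L$ only for the remaining coordinates.

The distinction between heavy and light children is that of Sleator & Tarjan (1983). Shifted dyadic partitions that keep every $k$-th level are also a known tool (Chan et al., 2020). Our paths combine the jumps of pair-decomposition spanners (Callahan & Kosaraju, 1993) with the cone steps of Yao (1982).

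Throughout this section, $\varepsilon\in(0,1/4)$ is fixed and $K=2^k\ge12/\varepsilon$ is a constant.

### 4.1. Shear Transformation and Light Intervals

For generic $D$, define the *aspect ratio*

$$\Phi(D)=\max_{o\ne q\in D}\ \max_{i,j}\frac{|o_i-q_i|}{|o_j-q_j|}.$$

When $L$ is finite, a slight shear bounds this quantity.

**Lemma 4.** *For every $D$ and finite $L$, there is a linear map $T$ such that $T(D)$ is generic, $\log\Phi(T(D))=O(L+\log n)$, and $\|Tx-x\|_w\le\varepsilon\|x\|_w$ for all $x$ and all $w\in W_L$.*

*Proof.* Let $\eta=\varepsilon2^{-L/2}/d$. Draw $v$ uniformly from $[-1,1]^d$, and set $Tx=x+\eta\langle v,x\rangle(1,\dots,1)$. After normalizing $w$ to lie in $[1,2^L]^d$, we have

$$\|Tx-x\|_w\le\eta\cdot\sqrt d\,\|x\|_2\cdot\sqrt d\,2^{L/2}\le\varepsilon\|x\|_w.$$

Let $x$ be the difference of two objects, and let $|x_j|=\|x\|_\infty$. Given all entries of $v$ except $v_j$, the number $(Tx)_i$ is uniform on an interval of length $2\eta\|x\|_\infty$. So $|(Tx)_i|\le\eta\|x\|_\infty/(dn^2)$ with probability at most $1/(dn^2)$. By a union bound, some $v$ avoids this for all pairs and all $i$. Since $|(Tx)_i|\le2\|x\|_\infty$ always holds, this $v$ gives $\Phi(T(D))\le2dn^2/\eta$. □

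Now let $D$ be generic, and put $H=1+\log\Phi(D)$. Scale $D$ uniformly so that all coordinate differences are at least $K$.

For $\sigma\in\{0,1\}$ and an integer $j\ge0$, let $\mathcal P^\sigma_j$ be the partition of $\mathbb R$ into the intervals

$$2^j\big([0,1)+z+(-1)^j\sigma/3\big),\qquad z\in\mathbb Z.$$

The partition $\mathcal P^\sigma_j$ refines $\mathcal P^\sigma_{j+1}$, because $-2(-1)^j/3$ and $(-1)^j/3$ differ by an integer. A *hierarchy* is specified by $\sigma$ and a residue $\rho\in\{0,\dots,k-1\}$. Its level $h\ge0$ is $\mathcal P^\sigma_{\rho+kh}$. There are $2k$ hierarchies, and every interval above level $0$ has $K$ children.

Fix a coordinate $i$ and a hierarchy. An interval *holds* the objects whose $i$-th coordinate lies in it. It is *light* if it has level $0$ or holds at most half as many objects as its parent. Otherwise it is *heavy*. An interval has at most one heavy child.

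The *rank* of a light interval is the number of light intervals that contain it, itself included. If it holds an object, its rank lies between $1$ and $1+\log n$.

Consider a pair $\{o,q\}$, and let $\Delta=q-o$. In coordinate $i$, take $j$ with $3|\Delta_i|<2^j\le6|\Delta_i|$. The endpoints of $\mathcal P^0_j$ and those of $\mathcal P^1_j$ are at least $2^j/3$ apart. So one of these partitions has an interval $u_i$ containing both $o_i$ and $q_i$. This interval has level $\lfloor j/k\rfloor\ge1$ in some hierarchy. We fix one such choice for each unordered pair and each coordinate.

Let $a_i$ be the child of $u_i$ that contains $o_i$. Then

$$|a_i|\le\varepsilon|\Delta_i|/2,\qquad q_i\notin a_i,\qquad|\operatorname{lev}(a_i)-\operatorname{lev}(a_{i'})|\le H\quad\text{for all }i,i'. \tag{4}$$

The last inequality holds because $|u_i|/|u_{i'}|\le2\Phi(D)$.

Define $S(o,q)=\{i:a_i\text{ is heavy}\}$. Since $o_i$ and $q_i$ lie in different children of $u_i$,

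$$S(o,q)\cap S(q,o)=\emptyset. \tag{5}$$

In particular, one of these two sets has at most $m$ elements.

### 4.2. The Graphs $G_m$ and $G_{m-1}$

Fix $g\in\{m-1,m\}$. A *type* consists of the following data:

- a hierarchy for each coordinate, and a set $I\subseteq[d]$ of size $d-g$;
- for each $i\in I$, an integer $\alpha_i$ with $|\alpha_i|\le\log n$, where $\alpha_{\min I}=0$;
- for each $i\notin I$, an *anchor* $\pi(i)\in I$ and an integer $\beta_i$ with $|\beta_i|\le H$.

There are $O(H^g\log^{d-1-g}n)$ types.

Let $C=c_1\times\dots\times c_d$ be a product of intervals from the chosen hierarchies. We say that $C$ *has the type* if it contains an object, $c_i$ is light for all $i\in I$, and

$$\operatorname{rank}(c_i)-\operatorname{rank}(c_{\min I})=\alpha_i\ \ (i\in I),\qquad\operatorname{lev}(c_i)-\operatorname{lev}(c_{\pi(i)})=\beta_i\ \ (i\notin I). \tag{6}$$

Such a box is *maximal* for the type if every box of that type that strictly contains it also contains more objects.

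**Lemma 5.** *If two distinct boxes of the same type intersect, then one strictly contains the other in every coordinate. Each type has fewer than $2n$ maximal boxes.*

*Proof.* Two intersecting boxes have nested intervals in each coordinate. Of two distinct nested light intervals, the larger has the smaller rank. So the rank conditions in Eq. 6 force the same relation (equal, strictly smaller, or strictly larger) in all coordinates of $I$. The level conditions pass this relation on to the other coordinates.

Distinct maximal boxes therefore contain distinct nonempty subsets of $D$, any two of which are disjoint or nested. Such a family has at most $2n-1$ members. □

We now define $G_g$. For each type and each of its maximal boxes $C$, choose an object $p\in C$. For every $J\subseteq[d]$ and $v\in\{-K,\dots,K-1\}^d$, define target regions $R_0,R_1,\dots$ by

$$x\in R_j\iff x_i-p_i\in\begin{cases}K^j|c_i|\cdot[v_i,v_i+1),&i\in J,\\ |c_i|\cdot[v_i,v_i+1),&i\notin J,\end{cases}\quad\text{for all }i. \tag{7}$$

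Take the least $j$, if there is one, for which $R_j$ contains an object other than $p$. Join $p$ to one such object. Each maximal box contributes $O(1)$ edges, so Lemma 5 gives

$$|E(G_g)|=O(nH^g\log^{d-1-g}n). \tag{8}$$

These edges let us move from $o$ toward $q$ all the way in the coordinates outside $J$, and part of the way in those of $J$.

**Definition 3** ($J$-step). *Let $\Delta=q-o$. An edge $o'q'$ is a $J$-step from $o$ toward $q$ if, for some $\mu\in(0,1]$, the vector $\Delta'=\Delta_{\bar J}+\mu\Delta_J$ satisfies*

$$|o'_i-o_i|\le\varepsilon|\Delta'_i|\quad\text{and}\quad|q'_i-o_i-\Delta'_i|\le\varepsilon|\Delta'_i|\qquad\text{for all }i. \tag{9}$$

Rescaling the coordinates does not affect this definition, which is why the graphs are weight-oblivious.

**Lemma 6.** *Let $o\ne q$ be objects, and let $S=S(o,q)$.*

*(a) If $|S|\le g$, then $G_g$ has an $\emptyset$-step from $o$ toward $q$.*

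*(b) If $|S|=m$, then $G_{m-1}$ has a $J$-step from $o$ toward $q$ for every nonempty $J\subseteq S$.*

*Proof.* We use the hierarchies and the intervals $u_i,a_i$ chosen for the pair.

**Choosing a box.** In case (a), set $J=\emptyset$, $j=0$, and $c_i=a_i$ for all $i$. Let $I$ be any $d-g$ coordinates outside $S$, and choose the anchors arbitrarily.

In case (b), descend from $a_i$ toward $o_i$ in all coordinates $i\in J$ simultaneously, one level at a time. Stop as soon as the interval in some coordinate $e\in J$ is light. This must happen, because level $0$ is light. Let $j\ge1$ be the number of levels descended. Let $c_i$ be the interval reached for $i\in J$, and let $c_i=a_i$ for $i\notin J$. Put $I=\bar S\cup\{e\}$, which has size $d-(m-1)$. Anchor the coordinates of $J\setminus\{e\}$ at $e$, and those of $S\setminus J$ at any coordinate outside $S$.

In both cases, $C=\prod_ic_i$ contains $o$ but not $q$, and $c_i$ is light for $i\in I$. Each coordinate descends as far as its anchor, so the level differences are at most $H$ by Eq. 4. Hence $C$ has a type with this $I$ and these anchors.

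**The box is maximal.** Let $C'\supsetneq C$ have the same type. By Lemma 5, $c'_i\supsetneq c_i$ for all $i$. This gives $c'_i\supseteq u_i$ for $i\notin J$.

In case (b), $c'_e$ is light, whereas all proper ancestors of $c_e$ up to and including $a_e$ are heavy. So $c'_e$ is at least $j+1$ levels above $c_e$. The other coordinates of $J$ are anchored at $e$ and rise by the same number of levels. Thus $c'_i\supseteq u_i$ for $i\in J$ as well. It follows that $q\in C'$, so $C$ is maximal.

**Finding the edge.** Let $o'$ be the object chosen for $C$. Both $o'_i$ and $q_i$ lie in $u_i$, so

$$v_i=\lfloor(q_i-o'_i)/|a_i|\rfloor\in\{-K,\dots,K-1\}.$$

For this $v$ and $J$ we have $q\in R_j$. Hence $o'$ was joined to some $q'\in R_{j'}$ with $0\le j'\le j$.

Put $\mu=K^{j'-j}$. Write $\mu_i=\mu$ for $i\in J$ and $\mu_i=1$ otherwise. Then $|o'_i-o_i|\le|c_i|\le\mu_i|a_i|$. Moreover, $q'_i-o'_i$ and $\mu_i(q_i-o'_i)$ both lie in the interval $\mu_i|a_i|\cdot[v_i,v_i+1)$. Therefore

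$$|q'_i-o_i-\mu_i\Delta_i|\le|q'_i-o'_i-\mu_i(q_i-o'_i)|+(1-\mu_i)|o'_i-o_i|\le2\mu_i|a_i|.$$

By Eq. 4, $2\mu_i|a_i|\le\varepsilon|\Delta'_i|$. This proves both parts of Inequality 9. □

### 4.3. Analysis of Stretch

Let $\theta=(1+2\varepsilon)/(1-2\varepsilon)$. A norm $N$ is *monotone* if $|x_i|\le|y_i|$ for all $i$ implies $N(x)\le N(y)$. A step is *straight* for $N$ if $N(\Delta)=N(\Delta')+N(\Delta-\Delta')$. Every $\emptyset$-step is straight.

**Lemma 7.** *Let $N$ be a monotone norm. If a graph has a straight step for every pair of objects, in at least one of the two orders, then it is a $\theta$-spanner for $N$.*

*Proof.* We use induction on $N(\Delta)$. Let $o'q'$ be the step, and let $x=N(\Delta')>0$. Inequality 9 and straightness give

$$N(o'-o)\le\varepsilon x,\qquad N(q'-o')\le(1+2\varepsilon)x,\qquad N(q-q')\le N(\Delta)-(1-\varepsilon)x.$$

The first and third distances are smaller than $N(\Delta)$, so the induction hypothesis applies to them. The resulting path from $o$ to $q$ has length at most

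$$\theta N(\Delta)+x\big(1+2\varepsilon-\theta(1-2\varepsilon)\big)=\theta N(\Delta).\qquad\square$$

The steps of $G_{m-1}$ need not be straight for the Euclidean norm. However, they can be chosen straight for certain mixed norms, and this lets a path make only one significant turn.

**Lemma 8.** *The following hold for every positive $w$.*

*(a) $G_m$ is a $\theta$-spanner for $\|\cdot\|_w$.*

*(b) $G_{m-1}$ is a $\theta$-spanner for the norm $\sum_i\sqrt{w_i}\,|x_i|$.*

*(c) $G_{m-1}$ joins any $o,q$ by a path of length at most $\theta(\tau_d+2\varepsilon\sqrt d)\|o-q\|_w$, each edge of which has length at most $\theta(1+\varepsilon\sqrt d)\|o-q\|_w$.*

*Proof.* Rescale the coordinates so that $\|\cdot\|_w$ becomes the Euclidean norm $\|\cdot\|$. The graphs, the sets $S(o,q)$, and the steps of Lemma 6 are kept as they are. Part (a) follows from Eq. 5 and Lemmas 6(a) and 7.

For $M\subseteq[d]$ with $|M|\le m$, define the monotone norm

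$$N_M(x)=\|x_M\|+\|x_{\bar M}\|_1.$$

It satisfies $\|x\|\le N_M(x)\le\sqrt d\,\|x\|$. We claim that $G_{m-1}$ is a $\theta$-spanner for $N_M$. Order a given pair so that $S=S(o,q)$ has at most $m$ elements.

- If $|S|<m$, use an $\emptyset$-step.
- If $|S|=m$ and $S=M$, use an $M$-step.
- Otherwise there is an $e\in S\setminus M$, and we use an $\{e\}$-step.

In the last two cases, $\Delta'$ differs from $\Delta$ by scaling exactly one summand of $N_M$. So every one of these steps is straight, and Lemma 7 proves the claim. The case $M=\emptyset$ is part (b).

For part (c), let $y(J)=\|\Delta_J\|^2/\|\Delta\|^2$. We first find a $J$-step, in one of the two orders, with $|J|\le m$ and $f(y(J))\le\tau_d$. If $S(o,q)$ or $S(q,o)$ has fewer than $m$ elements, take $J=\emptyset$. Otherwise there are two cases.

- **$d$ is even.** By Eq. 5, the two sets have size $m$ and partition $[d]$. Some $e$ has $y(\{e\})\le1/d=1/r$. Order the pair so that $e\in S(o,q)$, and take $J=\{e\}$.
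- **$d$ is odd.** Order the pair so that $S=S(o,q)$ has size $m$. The singletons of $S$, together with $\bar S$, partition $[d]$ into $m+1=r$ parts. One part has $y\le1/r$. If it is a singleton of $S$, take it as $J$. If it is $\bar S$, take $J=S$.

Let $o'q'$ be this step. Join $o$ to $o'$, and $q'$ to $q$, by the paths that the claim provides for $N_J$. Since $\Delta-\Delta'=(1-\mu)\Delta_J$, the three pieces have Euclidean lengths at most

$$\theta\varepsilon\sqrt d\,\|\Delta\|,\qquad\theta\|\Delta'\|,\qquad\theta\big((1-\mu)\|\Delta_J\|+\varepsilon\sqrt d\,\|\Delta\|\big).$$

Each is at most $\theta(1+\varepsilon\sqrt d)\|\Delta\|$, which bounds every edge. Finally, $\|\Delta'\|\le\|\Delta_{\bar J}\|+\mu\|\Delta_J\|$, so their sum is at most

$$\theta\big(\|\Delta_{\bar J}\|+\|\Delta_J\|+2\varepsilon\sqrt d\,\|\Delta\|\big)=\theta\big(f(y(J))+2\varepsilon\sqrt d\big)\|\Delta\|.\qquad\square$$

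We can now state the result for a bounded range of weights.

**Theorem 4.** *Fix $d\ge2$ and $t>1$ with $t\ne\tau_d$. Let $g=\lfloor d/2\rfloor$ if $t<\tau_d$, and $g=\lfloor d/2\rfloor-1$ if $t>\tau_d$. For $1\le L<\infty$ and $\ell=\min\{L,\log n\}$,*

$$\Omega\big(n\min\{n,L^g\}+n\ell^{d-1}\big)\ \le\ E_d(n,t,L)\ \le\ O\big(nL^g\ell^{\,d-1-g}\big). \tag{10}$$

*Proof.* The lower bound is Theorem 3. For $L\le\log n$, the upper bound is Fact 1.

For $L>\log n$, build $G_g$ on the set $T(D)$ of Lemma 4, and use the same edges on $D$. Here $H=O(L)$, so Eq. 8 gives the size. The stretch is that of Lemma 8 multiplied by at most $(1+\varepsilon)/(1-\varepsilon)$. As $\varepsilon\to0$, this tends to $1$ for $g=m$ and to $\tau_d$ for $g=m-1$. A small enough $\varepsilon$ therefore gives stretch at most $t$. □

### 4.4. Unrestricted Weights

For $d\le3$, the graph $G_{m-1}$ is $G_0$, whose size bound does not involve $H$. It remains to treat stretch exactly $\sqrt2$ in the plane. Like Ashur & Har-Peled (2024), we decompose the pairs one coordinate at a time.

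**Lemma 9.** *$E_2(n,\sqrt2,\infty)=O(n\log^2n)$.*

*Proof.* By Fact 2, assume that $D$ is generic. Apply Theorem 2 to the first coordinates. In each pair, the interval spanned by the set of smaller diameter contains no point of the other set. Split that other set into its left and right parts, which at most doubles the total size.

For each resulting pair $(A,B)$, do the same with the second coordinates of $A\cup B$. Replace each pair $(A',B')$ so obtained by $(A\cap A',B\cap B')$ and $(A\cap B',B\cap A')$, discarding pairs with an empty side.

The final pairs have total size $O(n\log^2n)$, and any two objects lie on opposite sides of one of them. In each final pair $(A,B)$ and each coordinate $i$, the two projections lie in disjoint intervals, with a gap $\gamma_i$ between the projections. One projection is *narrow*, meaning that its diameter is at most $\gamma_i/5$. Call the objects that bound the two gaps *hubs*. There are at most four, and we join each to all of $A\cup B$.

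Fix $w$ and rescale, which preserves these properties. Let $a\in A$ and $b\in B$. If one set is narrow in both coordinates, the path through one of its hubs has length at most $\frac75\|a-b\|$.

Otherwise, assume that $A$ is narrow in coordinate 1 and $B$ in coordinate 2. After translation and reflection, $a=(0,Y)$ and $b=(X,0)$ with $X,Y>0$. Exchanging both the sets and the coordinates if necessary, assume that $\gamma_1/X\le\gamma_2/Y$.

The lowest object of $A$ is a hub $(x,sY)$ with $\gamma_2/Y\le s\le1$. It satisfies $|x|\le\gamma_1/5\le sX/5$. So the path through it has length at most

$$(1-s)Y+\sqrt{X^2+s^2Y^2}+2sX/5.$$

This expression is convex in $s$. At $s=0$ it equals $X+Y\le\sqrt2\|a-b\|$. At $s=1$ it is at most $\frac75\|a-b\|<\sqrt2\|a-b\|$. □

This completes Table 1.

**Theorem 5.** *Fix $d\ge2$ and $t>1$.*

- *If $d\le3$ and $t>\sqrt2$, then $E_d(n,t,\infty)=\Theta(n\log^{d-1}n)$.*
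- *If $d=2$ and $t=\sqrt2$, then $E_d(n,t,\infty)$ lies between $\Omega(n\log n)$ and $O(n\log^2n)$.*
- *In all other cases, $E_d(n,t,\infty)=\Theta(n^2)$.*

*Proof.* The first upper bound follows from Eq. 8 with $g=0$, Lemma 8(c), and Fact 2. The second is Lemma 9. Both near-linear lower bounds are Lemma 2.

If $d\ge4$, or if $d\le3$ and $t<\sqrt2$, then $g\ge1$ in Theorem 3, and $L=n$ gives $\Omega(n^2)$. The remaining case, $d=3$ and $t=\sqrt2$, is Lemma 3. □

## 5. Consequences

### 5.1. Nearest Neighbor Graphs

Call a graph a *$(c,L)$-neighbor graph* if, for every $w\in W_L$, each object $o$ is adjacent to an object at distance at most $c\min_{q\ne o}\|o-q\|_w$. For this task there is no threshold, and the smaller exponent is attained for every $c>1$.

**Corollary 1.** *Fix $d\ge2$ and $c>1$. For finite $L$, the worst-case size of a smallest $(c,L)$-neighbor graph obeys both bounds of Inequality 10 with $g=\lfloor d/2\rfloor-1$. For $L=\infty$, it is $\Theta(n\log^{d-1}n)$ if $d\le3$, and $\Theta(n^2)$ if $d\ge4$. The graphs giving the upper bounds also contain a $c$-approximate minimum spanning tree for every $w\in W_L$.*

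*Proof.* It suffices to join every pair $o,q$ by a path whose edges each have length at most $c\|o-q\|_w$. For $L\le\log n$, use Fact 1. For larger finite $L$, use Lemmas 4 and 8(c) with small $\varepsilon$. For $L=\infty$ and $d\le3$, use Lemma 8(c) and Fact 2.

The first edge of the path from $o$ to its nearest neighbor is then the required edge. Moreover, objects connected through distances at most $x$ are connected in the graph through edges of length at most $cx$. So the $i$-th edge chosen by Kruskal's algorithm in the graph is at most $c$ times as long as the $i$-th edge chosen in the complete graph.

For the lower bounds, suppose that $o,q$ is $(2c+1)$-forced. By the triangle inequality, $\|o-z\|_w>c\|o-q\|_w$ for every third object $z$, so $oq$ must be an edge. Now apply Theorem 3, taking $L=n$ there when the weights are unrestricted. □

### 5.2. Local Spanners for Rectangles

For an axis-parallel rectangle $R$, let $(1-\delta)R$ be its copy shrunk about its center. Following Ashur & Har-Peled (2024), a graph on $D\subset\mathbb R^2$ is a *$(1-\delta)$-local $(1+\gamma)$-spanner for rectangles* if, for every such $R$, any two objects $o,q\in(1-\delta)R$ are joined inside $R$ by a path of Euclidean length at most $(1+\gamma)\|o-q\|$.

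They achieve $O((\gamma^{-2}+\delta^{-2})n\log^2n)$ edges. We obtain the optimal dependence on $n$, without trying to match their dependence on $\gamma$ and $\delta$.

**Corollary 2.** *For fixed $\gamma,\delta\in(0,1)$, the worst-case size of a smallest $(1-\delta)$-local $(1+\gamma)$-spanner for rectangles is $\Theta(n\log n)$.*

*Proof.* Let $\eta=\min\{\delta/2,\gamma/3\}$. If $o,q\in(1-\delta)R$, then $R$ contains their bounding box extended by $\eta|\Delta_i|$ at both ends of each coordinate $i$. It suffices to find a path of length at most $(1+\eta)^2\|\Delta\|$ inside this extended box. By Fact 2, assume that $D$ is generic. Take the union of $G_0$, with $\theta\le1+\eta/2$, and a Euclidean $(1+\xi)$-spanner with $\xi=\eta^4/2$.

Suppose that $\min_i|\Delta_i|\le\eta\max_i|\Delta_i|$. Lemma 8(b), with $w_i=\Delta_i^{-2}$, gives a path of length at most $2+\eta$ in the norm $|x_1/\Delta_1|+|x_2/\Delta_2|$. Each coordinate contributes at least $1$, so the total movement in coordinate $i$ is at most $(1+\eta)|\Delta_i|$. The path therefore stays in the extended box. Its Euclidean length is at most $(1+\eta)\|\Delta\|_1\le(1+\eta)^2\|\Delta\|$.

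Otherwise, use the Euclidean spanner, as Ashur & Har-Peled do for fat regions. Its path lies in the ellipse $\|o-z\|+\|z-q\|\le(1+\xi)\|\Delta\|$. Hence it stays within distance

$$\sqrt\xi\,\|\Delta\|\le\eta^2\max_i|\Delta_i|<\eta\min_i|\Delta_i|$$

of the segment $oq$, and so inside the extended box.

For the lower bound, use the proof of Lemma 2 with $d=2$, $L=\infty$, and $t=1/(1-\delta)$. Each pair counted there lies in $(1-\delta)R$ for a rectangle $R$ containing no third object, so it must be an edge. □

### 5.3. Greedy Search

Short paths do not imply that greedy search succeeds. In fact, that stronger demand cannot be met sparsely even in the plane. Here greedy search moves to an out-neighbor strictly closer to the query until there is none.

**Lemma 10.** *For every $c\ge1$ and even $n$, there is a set of $n$ objects in the plane with the following property. If greedy search on a directed graph returns a $c$-approximate nearest neighbor from every start, for every query and every positive $w$, then the graph has at least $n^2/4$ edges.*

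*Proof.* Let $\delta=1/(2c)$ and $Q>2/\delta^2$. Take the objects $(Q^i,0)$ and $(0,Q^j)$ for $i,j\in[n/2]$. Given $i$ and $j$, rescale these two objects to $(1,0)$ and $(0,\delta)$, and use the query $(1,\delta)$.

The start $(0,\delta)$ is at distance $1$, and $(1,0)$ is at distance $\delta<1/c$. Every other object is at distance greater than $1$, since $(1-1/Q)^2+\delta^2>1$. So the edge from $(0,Q^j)$ to $(Q^i,0)$ is necessary. □

## 6. Conclusion

We have studied how sparse a single graph can be if it must preserve weighted Euclidean distances under all weights. For fixed $d\ge2$ and unrestricted positive weights, near-linear size is possible exactly when $d=2$ and $t\ge\sqrt2$, or $d=3$ and $t>\sqrt2$. For weight ratio $2^L$, rounding the weights is optimal up to $L=\log n$. For much larger $L$, the exponent of $L$ falls from $d-1$ to $\lfloor d/2\rfloor$, and it falls by one more once the stretch exceeds $\tau_d$.

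Some gaps remain. When $d\ge3$, $g\ge1$, and $L$ is much larger than $\log n$, our bounds differ by a factor of up to $\log^{d-1-g}n$. We have not determined the exponent of $L$ at $t=\tau_d$ for $d\ge3$, or the last logarithmic factor at $t=\sqrt2$ in the plane. We have also not addressed construction time, and our constants grow at least exponentially with $d$.
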